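# Divergence and Repair of Unbiased Contrastive Divergence for Restricted Boltzmann Machines on Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased contrastive divergence (UCD) uses coupled Gibbs chains to estimate the log-likelihood gradient without bias. Its guarantee for restricted Boltzmann machines requires a compact parameter set. We determine its long-run behavior without projection in the following setting. The units take values ±1, the data form a fixed number of tight and nearly orthogonal clusters, and the hidden layer is large but polynomially smaller than the visible layer. Training uses small steps and starts from Gaussian weights in a specified range of scales. We prove that, with high probability, the correction terms of UCD never occur. Unless all clusters have equally many varying pixels, the log-likelihood then tends to minus infinity, at a rate that we compute exactly. We next add one heat-bath move among the hidden codes of a few data points. The new estimator is also exactly unbiased. With Robbins–Monro steps and product clusters, it drives the likelihood to its global supremum at a polynomial rate with high probability. It does so with two Gibbs sweeps per estimate, although the Gibbs sampler mixes exponentially slowly.

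## 1 Introduction

Contrastive divergence (CD, Hinton, 2002) trains an energy-based model with short Markov chains started at the data. On restricted Boltzmann machines (RBMs), the likelihood under CD often rises and then deteriorates (Fischer & Igel, 2010; Schulz et al., 2010). This failure is usually attributed to the bias of the truncated chain.

Qiu, Zhang & Wang (2020) removed that bias with the couplings of Glynn & Rhee (2014) and Jacob et al. (2020). They showed that their UCD algorithm has bounded variance and expected cost for an RBM on a compact parameter set. They also argued that bias is the more serious problem, because variance can be averaged away.

Compactness is a real restriction. If some images have probability zero under the data, a perfect fit needs unbounded weights. The question behind UCD therefore remains open: does removing the bias stop the divergence, and can an unbiased method reach the maximum likelihood at a cost close to that of CD?

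We answer both parts for ±1 RBMs on tight, nearly orthogonal clusters in high dimension, trained with small steps from random initial weights. Assumptions 1 and 2 give the exact conditions. Our results hold with high probability over the entire infinite run.

- **UCD can diverge.** Its log-likelihood is asymptotic to a negative multiple of $\log t$ whenever the clusters differ in their numbers of varying pixels. Three training images suffice.
- **Changing the coupling does not help.** The same limit holds for every coupling of Gibbs chains with a common start at a data point, under a polynomial budget. It also holds for polynomially large mini-batches.
- **One extra move repairs the algorithm.** We give another exactly unbiased estimator whose chains meet after two steps throughout training. With Robbins–Monro steps and product clusters, it approaches the global supremum of the nonconcave likelihood in polynomial time.

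The two estimators have the same mean at every parameter value. Their opposite behavior comes from how much of that mean is carried by events that training never sees.

## 2 A Brief Review of Unbiased Contrastive Divergence

Let $v\in\{\pm1\}^m$ and $h\in\{\pm1\}^n$, and put $N=n+1$ and $\bar h=(h,1)$. The RBM is
$$p_\theta(v,h)\propto\exp(v^TW\bar h+b^Th),\qquad \theta=(W,b)\in\mathbb R^{m\times N}\times\mathbb R^n .$$
The last column of $W$ is the visible bias. Write $W_j$ for column $j$, and $x_j(v)=v^TW_j+b_j$ for $j\le n$. Given either layer, the units of the other are independent, with $\mathbb E(v\mid h)=\tanh(W\bar h)$ and $\mathbb E(h\mid v)=\tanh x(v)$. A *Gibbs sweep* from $h$ samples $v$ given $h$, and then a new hidden state given $v$. The hidden marginal is
$$p_\theta(h)\propto\exp\{b^Th+\Phi(\bar h)\},\qquad \Phi(y)=\sum_{i=1}^m\log\cosh (Wy)_i . \tag{1}$$

Let $\phi(v)$ and $\psi(h)$ be the conditional means of the statistic $(v\bar h^T,h)$ given $v$ and given $h$. Thus $\psi(h)=(\tanh(W\bar h)\bar h^T,h)$. For a data distribution $q$, the log-likelihood $\ell(\theta)=\mathbb E_q\log p_\theta(v)$ has gradient $\mathbb E_q\phi-\mathbb E_{p_\theta}\psi$. We study the stochastic gradient iteration
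$$\theta_{t+1}=\theta_t+\frac{\alpha_t}{B}\sum_{v\in\text{batch }t}\{\phi(v)-\hat\psi(v)\}. \tag{2}$$
Each batch consists of $B$ independent draws from $q$. For each draw we sample $h_0\sim p_{\theta_t}(\cdot\mid v)$ and use it to compute an estimate $\hat\psi(v)$ of $\mathbb E_{p_{\theta_t}}\psi$.

UCD starts two hidden chains at $\xi_0=\eta_0=h_0$ and advances $\xi$ by one sweep. It then advances both by maximally coupled sweeps until $\tau=\min\{r\ge2:\xi_r=\eta_{r-1}\}$, and returns
$$\hat\psi=\psi(\xi_1)+\sum_{r=2}^{\tau-1}\{\psi(\xi_r)-\psi(\eta_{r-1})\}. \tag{3}$$
This is the RBM estimator of Qiu et al. (2020, Section 4), written in the ±1 coordinates also used by Taniguchi et al. (2023).

## 3 The Divergence of Unbiased Contrastive Divergence

### 3.1 Data and Training Regime

Fix $K\ge2$, positive weights $\pi_1,\dots,\pi_K$ summing to one, and constants $\gamma\in[0,1)$ and $D\ge2$.

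**Assumption 1.** *(Clustered data) We have $q=\sum_a\pi_aq_a$. Let $F_a$ be the set of pixels that are not constant under $q_a$, and let $r_a=|F_a|$. There are points $z^a\in\operatorname{supp}q_a$ such that, with $\delta=N^{-9}$,*
$$r_a\le\delta m,\qquad |z^a\cdot z^l|\le\delta m\quad(a\ne l).$$

The distribution within each cluster is arbitrary, so $q$ may be the empirical distribution of a training set.

**Assumption 2.** *(Training) Initially $b=0$ and the entries of $W$ are independent $\mathcal N(0,\sigma^2)$. The steps are $\alpha_t=\alpha(t+1)^{-\gamma}$, and*
$$N^3\sqrt{(\log m)/m}\le\sigma\le N^{-6},\qquad m^{-D}\le\alpha\le\frac1{mN},\qquad B\le m^D .$$

The first condition requires $m\ge N^{18}\log m$. The Hessian of $\ell$ is a difference of two covariance matrices, each of norm at most $2mN$. Exact gradient ascent with these steps therefore never decreases $\ell$.

### 3.2 Single-Start Estimators

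**Definition 1.** A *single-start estimator* receives $h_0$ and works in rounds. In each round it selects finitely many hidden states already available and applies a Gibbs sweep to each. The sweeps may be coupled in any way that gives each its correct law conditional on the earlier rounds. The output is $\sum_lw_l\psi(h_l)$, a sum over the available states with real, possibly random weights satisfying $\sum_lw_l=1$. At iteration $t$, it uses at most $\{m(t+1)\}^D$ sweeps unless an earlier round has produced a state other than $h_0$.

UCD is such an estimator under any maximal coupling, because $\xi_1=h_0$ forces $\tau=2$. So are its versions with burn-in, longer lags and time averaging, within the stated budget. Once a chain moves, the definition places no limit on the cost.

**Theorem 1.** *For each $\varepsilon>0$ there is $n_0=n_0(K,\pi,\gamma,D,\varepsilon)$ with the following property. Let $n\ge n_0$, let Assumptions 1 and 2 hold, and run (2) with UCD or any other single-start estimator. With probability at least $1-\varepsilon$, no sweep in any iteration changes the hidden state, and*
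$$\lim_{t\to\infty}\frac{\ell(\theta_t)}{\log t}=-\frac{1-\gamma}{2}\sum_{a=1}^K\pi_a\Big(r_a-\min_lr_l\Big). \tag{4}$$
*The same limit holds for the averaged iterates $t^{-1}\sum_{r=1}^t\theta_r$.*

For example, take two orthogonal images, and a third that differs from the second in one pixel. With equal weights, $\ell(\theta_t)\sim-\frac{1-\gamma}{3}\log t$.

The mechanism is as follows. Early in training each cluster acquires a hidden code. Since the chains do not leave these codes, (2) becomes logistic regression of the pixels on the codes. The logit of every constant pixel grows like $\frac{1-\gamma}2\log t$. By (1), the clusters with the most constant pixels take all the probability. The true gradient opposes this, but UCD delivers that part of the gradient through events whose probabilities are summable over the run.

Theorem 1 is consistent with the guarantee on compact sets, but it limits what that guarantee means. Projected UCD has the same iterates until it first reaches the boundary. When (4) is negative, it therefore passes through arbitrarily poor models if the constraint set is a sufficiently large ball.

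## 4 Training Restricted Boltzmann Machines with Jump Moves

The missing information is the relative mass of the codes, and (1) gives it without the partition function. Fix a *probe set* $\mathcal P$ of data points and define the library
$$\mathcal C=\{\operatorname{sign}x(u):u\in\mathcal P\},$$
with $\operatorname{sign}0=1$. A *jump* replaces a state in $\mathcal C$ by a draw from $p_\theta(\cdot\mid\mathcal C)$ and leaves other states unchanged. Computing this distribution takes $O(|\mathcal P|mn)$ operations, once per batch.

**Algorithm 1** UCD with jumps

**Input:** $\theta$, $\mathcal C$, $h_0$.

1. Set $\xi_0=\eta_0=h_0$. Obtain $\xi_1$ from $\xi_0$ by a jump followed by a Gibbs sweep.
2. For $r=2,3,\dots$, until $\xi_r=\eta_{r-1}$:
   - draw one state $h^*\sim p_\theta(\cdot\mid\mathcal C)$;
   - in a copy of the pair $(\xi_{r-1},\eta_{r-2})$, replace each member of $\mathcal C$ by $h^*$;
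   - apply maximally coupled sweeps to that pair to obtain $(\xi_r,\eta_{r-1})$.
3. Return (3).

**Proposition 1.** *For every RBM, nonempty library and initial state, Algorithm 1 is unbiased for $\mathbb E_{p_\theta}\psi$. Its output and its stopping time have all moments finite.*

*Proof.* Jumps and sweeps preserve $p_\theta(h)$. Their composition has positive transition probabilities, so $\mathbb E\psi(\xi_r)\to\mathbb E_{p_\theta}\psi$. Both chains have this kernel, and they stay together after meeting. The one-step meeting probability has a positive minimum over the finitely many pairs of states, so $\tau$ has a geometric tail. Since $\psi$ is bounded, we may take expectations term by term in (3), and the sum telescopes. ∎

Let $\mathsf H$ denote entropy, let $q_{a,i}$ be the law of pixel $i$ under $q_a$, and put
$$\ell^*=-\mathsf H(\pi)-\sum_a\pi_a\sum_i\mathsf H(q_{a,i}),\qquad s_t=N\sum_{r<t}\alpha_r .$$
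The clusters have disjoint supports. If they are product distributions, then $\ell^*=-\mathsf H(q)$, the largest log-likelihood of any model. For comparison we also consider the *ideal estimator* $\psi(\tilde h)$, where $\tilde h$ is an exact sample from $p_\theta(h)$.

**Theorem 2.** *Let $\gamma\in(1/2,1)$ and $\varepsilon>0$, let $n\ge n_0(K,\pi,\gamma,D,\varepsilon)$, and let Assumptions 1 and 2 hold. Suppose that $\mathcal P\subset\operatorname{supp}q$ meets every cluster, and run (2) with Algorithm 1. With probability at least $1-\varepsilon$, every call stops with $\tau=2$, and $\liminf_t\ell(\theta_t)\ge\ell^*$. Moreover, for each $T$ with $s_T\ge1$, with probability at least $1-2\varepsilon$,*
$$\inf_{t\ge T}\ell(\theta_t)\ge\ell^*-\frac C\varepsilon\left\{\frac{m\log^2(1+s_T)}{s_T}+T^{1-2\gamma}\right\}, \tag{5}$$
*where $C=C(K,\pi,\gamma,D)$. The conclusions about $\ell$ also hold for the ideal estimator.*

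No cluster labels are needed. A random probe set of size $\lceil\log(K/\varepsilon)/\min_a\pi_a\rceil$ meets every cluster with probability at least $1-\varepsilon$.

**Corollary 1.** *In Theorem 2, suppose that the $q_a$ are product distributions, $\alpha=1/(mN)$ and $\gamma=2/3$. For each $T\ge m^3$, with probability at least $1-2\varepsilon$,*
$$\sup_{t\ge T}\mathrm{KL}(q\,\|\,p_{\theta_t})\le\frac{Cm^2\log^2T}{\varepsilon\,T^{1/3}}.$$

This follows from (5) and $T^{1/3}/m\le s_T\le3T^{1/3}/m$. It covers the three-image example on which UCD diverges. Gibbs mixing remains slow on the successful run: once $s_t\ge1$, a sweep leaves each cluster's code with probability at most $e^{-cm/N}$ (Lemmas 2, 4 and 5).

## 5 Related Work

The estimator (3) and the argument for Proposition 1 come from Glynn & Rhee (2014), Jacob et al. (2020) and Qiu et al. (2020). Taniguchi et al. (2023) observed that UCD can have very long meeting times in high dimension. Theorem 1 describes a different failure, in which every observed meeting is immediate.

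Hinton, Welling & Mnih (2003) pointed out that short chains cannot learn the relative masses of separated modes, and proposed long-range moves built from the data. Our jump follows their idea and is related to darting Monte Carlo (Sminchisescu & Welling, 2007). Other nonlocal methods for RBMs include those of Manukian et al. (2020) and Sekimoto & Yasuda (2026). Our contribution is to prove that exact debiasing cannot replace such a move in our setting, and that one move suffices there for global convergence.

Younes (1989) analyzed persistent-chain training with sufficiently small steps of order $1/t$. Jiang et al. (2018) and Glaser et al. (2024) treat CD for fully observed exponential families under mixing assumptions. Theorem 2 instead concerns a nonconcave latent variable model, with unbounded parameters and slow Gibbs mixing. Süleymanoğlu (2026) derives parameter drift for finite-step Gibbs training under assumptions that include freezing. We prove that freezing occurs from random initialization and lasts forever.

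Bengio & Delalleau (2009) related CD to reconstruction error. Logarithmic growth of weights in logistic regression is known from Soudry et al. (2018) and Ji & Telgarsky (2019), and D'Amico et al. (2025) connect it to pseudo-likelihood training. We prove the version that we need directly. The final stochastic gradient calculation is standard (Bottou et al., 2018).

## 6 Discussion

In our setting, unbiasedness and short observed meeting times do not show that training is working. Both algorithms have both properties, yet one can reach the optimum while the other diverges.

The results have definite limits. The 0/1 parameterization describes the same distributions but has different gradient dynamics, and we do not treat it. The initial weights are small entrywise, but already make the Gibbs sampler slow. The powers of $N$ are not optimized, and our $n_0$ is at least exponential in $K$. Theorem 1 does not cover persistent chains or chains started at different data points. Algorithm 1 is always unbiased, but we prove its efficiency only under the hypotheses of Theorem 2.

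## References

Y. Bengio and O. Delalleau. Justifying and generalizing contrastive divergence. *Neural Computation*, 21, 2009.

L. Bottou, F. Curtis and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60, 2018.

F. D'Amico, D. Bocchi, L. M. Del Bono, S. Rossi and M. Negri. Pseudo-likelihood produces associative memories able to generalize, even for asymmetric couplings. arXiv:2507.05147, 2025.

A. Fischer and C. Igel. Empirical analysis of the divergence of Gibbs sampling based learning algorithms for restricted Boltzmann machines. *ICANN*, 2010.

P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.

P. Glynn and C. Rhee. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A, 2014.

G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 2002.

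G. Hinton, M. Welling and A. Mnih. Wormholes improve contrastive divergence. *NIPS*, 2003.

P. Jacob, J. O'Leary and Y. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *JRSS B*, 82, 2020.

Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

B. Jiang, T.-Y. Wu, Y. Jin and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, 46, 2018.

H. Manukian, Y. R. Pei, S. Bearden and M. Di Ventra. Mode-assisted unsupervised learning of restricted Boltzmann machines. arXiv:2001.05559, 2020.

Y. Qiu, L. Zhang and X. Wang. Unbiased contrastive divergence algorithm for training energy-based latent variable models. *ICLR*, 2020.

H. Schulz, A. Müller and S. Behnke. Investigating convergence of restricted Boltzmann machine learning. *NIPS Workshop on Deep Learning*, 2010.

K. Sekimoto and M. Yasuda. Nonlocal transition kernel for efficient learning of restricted Boltzmann machines. arXiv:2608.17450, 2026.

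C. Sminchisescu and M. Welling. Generalized darting Monte Carlo. *AISTATS*, 2007.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

G. C. Süleymanoğlu. Thermodynamic regulation of finite-time Gibbs training in energy-based models. arXiv:2603.02525, 2026.

S. Taniguchi, M. Suzuki, Y. Iwasawa and Y. Matsuo. End-to-end training of deep Boltzmann machines by unbiased contrastive divergence with local mode initialization. *ICML*, 2023.

L. Younes. Parametric inference for imperfectly observed Gibbsian fields. *Probability Theory and Related Fields*, 82, 1989.

## A Stability of the Hidden Codes

This appendix treats the single-start, jump and ideal estimators together.

### A.1 Notation

Positive constants $c,C$ depend only on $K,\pi,\gamma,D$. Unless stated otherwise, $o(1)$ tends to zero as $n\to\infty$, uniformly in $t$ and in all choices allowed by the assumptions. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|=|X|/\sqrt m$ for an array with $m$ rows. The weight matrix at time $t$ is $W(t)$.

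Put $\beta_t=N\alpha_t\le1/m$ and $L_t=\log(1+s_t)$. Since $s_t\ge m^{-D}t^{1-\gamma}$,
$$\log\{m(t+1)\}\le C(\log m+L_t). \tag{6}$$
Let $t_0$ and $t_1$ be the first times at which $s_t\ge\sigma N^{-3}$ and $s_t\ge\sigma N^2$, respectively. Each overshoot is at most $1/m\le\sigma N^{-3}$.

The *code* of cluster $a$ is given by $h^a_j=\operatorname{sign}(z^a\cdot W_j(0))$, $j\le n$. Let $Z$ and $H$ have columns $z^a$ and $\bar h^a$, and set
$$\Pi=\operatorname{diag}(\pi),\qquad\Gamma=H^TH/N,\qquad\rho=\max_a\sum_{l\ne a}|\Gamma_{al}|.$$
The *data margin* of $\theta$ is the minimum of $h_j^ax_j(v)$ over all $a$, $j\le n$ and $v\in\operatorname{supp}q_a$.

Call $v\in\operatorname{supp}q_a$ *typical* if $h_j^av^TW_j(0)\ge\sigma\sqrt m/N^2$ for all $j\le n$. Let $X_t^a$ and $Y_t^a$ be the fractions of batch $t$ formed by typical and atypical points of cluster $a$, and let $\nu_t^a=X_t^a+Y_t^a$. Let $\bar v_t^a$ be the sum of the batch points from cluster $a$, divided by $B$.

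### A.2 The Random Inputs

**Lemma 1.** *With probability $1-o(1)$, the following hold for every $a$.*

*(a) Each vector in $\{\pm1\}^K$ occurs in a fraction $2^{-K}+o(1)$ of the rows of $H$. In particular $\rho=o(1)$, and the codes are distinct.*

*(b) We have $|W(0)^TW(0)/m-\sigma^2I|\le\sigma^2N^{-3}$ and $|Z^TW(0)/m|\le\sigma N^{-3}$. The mean fourth power of the row norms of $W(0)$ is at most $N^3\sigma^4$.*

*(c) For all $t$, $\ \sum_{r<t}\beta_r(0.9X_r^a-Y_r^a)\ge\pi_as_t/4-2\sqrt{\log m}/m$.*

*(d) For all $t'\le t$, $\ \sum_{r=t'}^{t-1}\beta_r\nu_r^a\ge\pi_a(s_t-s_{t'})/2-(2/m)\log\{m(t'+1)\}$.*

*(e) For all $t\le t_1$, $\ |\sum_{r<t}\beta_r(\nu_r^a-\pi_a)|\le m^{-1/2}$.*

*Proof.* The first $n$ rows of $H$ are independent sign vectors of Gaussians whose correlations are at most $\delta$ in absolute value. Chebyshev's inequality gives (a). By Markov's inequality, the three bounds in (b) fail with probabilities at most $2N^8/m$, $KN^7/m$ and $3/N$.

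All the numbers $|z^a\cdot W_j(0)|$ exceed $2\sigma\sqrt m/N^2$, except with probability at most $2K/N$. For fixed $v\in\operatorname{supp}q_a$, the probability that $|(v-z^a)\cdot W_j(0)|>\sigma\sqrt m/N^2$ for some $j$ is at most $4\delta N^5$. By Markov's inequality, with probability $1-o(1)$ each $q_a$ gives mass at least $15/16$ to typical points. Condition on such a $W(0)$.

For a variable $X\in[0,1]$ and $\lambda\in[0,1]$, we have $\mathbb Ee^{-\lambda X}\le e^{-\lambda\mathbb EX/2}$ and $\mathbb Ee^{\lambda X}\le e^{2\lambda\mathbb EX}$. Take independent copies $X_r$ and $\lambda=m\beta_r$. By the maximal inequality for nonnegative supermartingales, each of the bounds
$$\tfrac12s_t\mathbb EX-u/m\le\sum_{r<t}\beta_rX_r\le2s_t\mathbb EX+u/m$$
holds for all $t$, except with probability at most $e^{-u}$. Taking $u=\sqrt{\log m}$ gives (c), because $0.9\cdot\frac{15}{32}-\frac18>\frac14$. Starting at $t'$ with $u=2\log\{m(t'+1)\}$ and summing over $t'$ gives (d). Finally, Kolmogorov's inequality bounds the failure probability in (e) by $Ks_{t_1}=o(1)$. ∎

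For the analysis, we realize the first jump of Algorithm 1 as follows. Draw $\tilde h\sim p_\theta$. Use it as the target if it lies in $\mathcal C$, and otherwise draw afresh from $p_\theta(\cdot\mid\mathcal C)$. The target then has the required law.

Call iteration $t$ *regular* if:

1. no sweep changes the hidden state;
2. when $t\ge t_0$, every batch point from cluster $a$ receives $h_0=h^a$;
3. when $t\ge t_1$ and the jump or ideal estimator is used, every $\tilde h$ is a code $h^a$ with $f_t^a>\frac12\max_lf_t^l$.

The scalars $f_t^a$ are defined from the earlier iterations in (11). The run is *good up to $t$* if all iterations before $t$ are regular and the conclusions of Lemma 1 hold as far as they involve $W(0)$ and those iterations. This event is determined before iteration $t$.

In a regular iteration, a single-start estimator returns $\psi(h_0)$. In Algorithm 1, either $\xi_1=h_0$ or both states lie in $\mathcal C$, so $\tau=2$ and the output is $\psi(\xi_1)$. Thus each estimate is the value of $\psi$ at a single state.

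### A.3 The Early Phase

**Lemma 2.** *A sweep leaves $h$ with probability at most $\sum_{j\le n}e^{-S_j(h)/2}$, where*
$$S_j(h)=h_jb_j+h_jW_j^T\tanh\{W(\bar h-h_je_j/2)\}$$
*and $e_j$ is the $j$-th basis vector.*

*Proof.* Given $v$, unit $j$ flips with probability $(1+e^{2h_jx_j(v)})^{-1}\le e^{-h_jx_j(v)/2}$. Put $y=\bar h-h_je_j/2$. Averaging over $v\sim p_\theta(\cdot\mid h)$ gives $\exp\{-h_jb_j/2+\Phi(y)-\Phi(\bar h)\}$. By convexity, $\Phi(y)-\Phi(\bar h)\le-\frac12h_jW_j^T\tanh(Wy)$. ∎

**Lemma 3.** *Suppose that the run is good up to $t\le t_1$, and put $\omega=\sigma+s_t$.*

*(a) If $t\ge t_0$, the data margin is at least $cN^8\log m$.*

*(b) $\|W(t)-W(0)-(s_t/N)Z\Pi H^T\|\le CN^{-3}\omega$.*

*(c) $S_j(h)\ge\frac14N^6\log m$ for every $j\le n$ and every code $h$. If $t<t_0$, this holds for every $h$.*

*Proof.* Each entry of $\theta$ changes by at most $2\alpha_r$ in iteration $r$. Also $\omega\le3\sigma N^2\le3N^{-4}$. Up to time $t$ we therefore have
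$$|b|_\infty\le1,\qquad\|W\|\le2\sqrt N\omega,\qquad\|\tanh(W\bar h)\|\le2N\omega=o(1). \tag{7}$$

(a) Fix $u\in\operatorname{supp}q_a$. Then $u\cdot v\ge(1-2\delta)m$ for $v$ in cluster $a$, and $|u\cdot v|\le5\delta m$ for $v$ in another cluster. Assume inductively that $h_j^ax_j(v)\ge2$ for all typical points at all earlier times. Since $\tanh2>0.96$, (7) shows that iteration $r$ increases $h_j^au^TW_j$ by at least $\alpha_rm\{0.9X_r^a-Y_r^a-o(1)\}$. Lemma 1(c) gives
$$h_j^au^T\{W_j(t)-W_j(0)\}\ge\frac{\pi_ams_t}{5N}-\frac{2\sqrt{\log m}}N .$$
Typical points start with margin at least $N\sqrt{\log m}$, so the induction continues.

For arbitrary $u\in\operatorname{supp}q_a$,
$$h_j^au^TW_j(0)\ge-|u-z^a|\,|W_j(0)|\ge-4m\sigma N^{-9/2}.$$
When $t\ge t_0$, we have $ms_t/N\ge m\sigma N^{-4}\ge m\sigma^2N^2\ge N^8\log m$. This proves (a).

(b) Compare each update of $W$ with $\alpha_r\sum_a\nu_r^az^a(\bar h^a)^T$. The differences before $t_0$ total at most $C\sigma N^{-3}$. From $t_0$ on, there are three errors:

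- the term $\hat\psi$ contributes at most $2\beta_r\sqrt N\omega$, by (7);
- replacing $v$ by $z^a$ contributes at most $2\beta_r\sqrt\delta$;
- replacing $\tanh x(v)$ by $h^a$ contributes at most $\beta_r/m$, by (a).

Each is $O(\beta_rN^{-3})$. Replacing $\nu_r^a$ by $\pi_a$ in the sum costs at most $Km^{-1/2}\le K\sigma N^{-3}$, by Lemma 1(e).

(c) Put $y=\bar h-h_je_j/2$. The inequality $|\tanh u-u|\le|u|^3$ and the fourth-moment bound in Lemma 1(b) give
$$S_j(h)/m=h_je_j^T(W^TW/m)y+O(N^{9/2}\omega^4+1/m).$$
The remainder is $O(N^{-2}\omega^2)$. Substituting (b), and using Lemma 1(b) and Assumption 1, we obtain
$$\frac{S_j(h)}m=\frac{\sigma^2}2+\frac{s_t^2}N\sum_l\pi_l^2h_jh_j^l\frac{\bar h^l\cdot y}N+O(N^{-2}\omega^2).$$
For $t<t_0$, the right side is at least $\sigma^2/4$ for all $h$. For $h=h^a$, the sum is $\pi_a^2+o(1)$, and the same lower bound holds for all $t\le t_1$. Finally, $m\sigma^2\ge N^6\log m$. ∎

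### A.4 The Landscape Near the Codes

For $L\ge\sigma N^2/2$, put $\Lambda=mL\tanh(L)/N$. Considering $L\le1$ and $L\ge1$ separately gives
$$\Lambda\ge cN^9(1+L)\log m. \tag{8}$$

**Lemma 4.** *Assume Lemma 1(a), and let $L\ge\sigma N^2/2$. Suppose that $W=AH^T/N+\Xi$, where $A$ has columns $A^a$, and that for some scalars $f^a$,*
$$cL\le f^a\le CL,\quad\|A^a-f^az^a\|=o(L),\quad\|\Xi\|=o(L/N),\quad|b|_\infty\le C(1+L).$$
*Then, for a new constant $c$:*

*(a) the data margin and all the numbers $S_j(h^a)$ are at least $c\Lambda$;*

*(b) the set $\{h^a:f^a>\frac12\max_lf^l\}$ has $p_\theta$-probability at least $1-e^{-c\Lambda}$.*

*Proof.* Let $\|u-z^a\|\le c_1$. Then $u\cdot A^l/m=f^a\mathbf 1\{l=a\}+O(c_1L)+o(L)$. For a sufficiently small constant $c_1$, this implies
$$\bar h_j^a\,u^TW_j\ge cmL/N\qquad(j\le N). \tag{9}$$
Points of cluster $a$ satisfy $\|v-z^a\|\le2\sqrt\delta$, and $|b|_1=o(\Lambda)$ by (8). This proves the bound on the data margin.

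Next let $|y-\bar h^a|_1\le c_2N$ with $y\in[-1,1]^N$. Then $\|Wy-f^az^a\|\le\{Cc_2+o(1)\}L$. For $f>0$ and real $w$, oddness and concavity of $\tanh$ on $[0,\infty)$ give
$$|\tanh w-\tanh f|\le2\tanh(f)\,|w-f|/f.$$
For a sufficiently small constant $c_2$, we may therefore apply (9) to $u=\tanh(Wy)/\tanh f^a$. Hence
$$\bar h_j^aW_j^T\tanh(Wy)\ge c\Lambda\qquad(j\le N). \tag{10}$$
Taking $y=\bar h^a-h_j^ae_j/2$ completes (a).

For (b), first let $h$ be a state that is not a code, and suppose that $y=\bar h$ or $y=-\bar h$ satisfies $|y-\bar h^a|_1\le c_2N$ for some $a$. We have $y\ne\bar h^a$, since the last coordinate excludes $-\bar h=\bar h^a$. The function $\Phi$ is even and convex, so (10) gives
$$\Phi(\bar h^a)-\Phi(\bar h)\ge\nabla\Phi(y)\cdot(\bar h^a-y)\ge c\Lambda .$$

For any other state that is not a code, the vector $\lambda=H^T\bar h/N$ satisfies $|\lambda|_\infty\le1-c_2$. We claim that $|\lambda|\le1-c$. Let $g(e)\in[-1,1]$ be the mean of $\bar h_j$ over the rows of $H$ equal to $e\in\{\pm1\}^K$. By Lemma 1(a), $\lambda_l=\hat g_l+o(1)$, where $\hat g_l=2^{-K}\sum_eg(e)e_l$. Bessel's inequality gives $\sum_l\hat g_l^2\le1$. Equality forces $g$ to be linear and ±1-valued, and hence $g(e)=\pm e_l$ for some $l$. The claim follows by compactness of the set of $g$ with $\max_l|\hat g_l|\le1-c_2/2$.

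Let $f^*=f^{a^*}=\max_lf^l$. By the claim and the near orthogonality of the $z^l$, such a state has $\|W\bar h\|\le(1-c)f^*$. The same bound holds for a code with $f^a\le f^*/2$. The function $\log\cosh\sqrt{\cdot}$ is concave and $\log\cosh$ is convex, so Jensen's inequality gives
$$\Phi(\bar h)\le m\log\cosh\{(1-c)f^*\},\qquad\Phi(\bar h^{a^*})\ge m\log\cosh\{(1-o(1))f^*\}.$$
The difference is at least $c\Lambda$. By (1), every state outside the set in (b) thus has probability at most $e^{-c\Lambda+2|b|_1}$. Sum over at most $2^n$ states and use (8). ∎

### A.5 The Late Phase

In a regular iteration $t\ge t_1$ with positive data margin, every estimate is the value of $\psi$ at a code. For Algorithm 1, the library is exactly the set of codes and the output is $\psi(\tilde h)$. Let $\mu_t^a$ be the fraction of the estimates taken at $h^a$. For single-start estimators, $\mu_t^a=\nu_t^a$. Define
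$$f_{t+1}^a=f_t^a+\beta_t(\nu_t^a-\mu_t^a\tanh f_t^a),\qquad f_{t_1}^a=\pi_as_{t_1}, \tag{11}$$
$$A_{t+1}^a=A_t^a+\beta_t\{\bar v_t^a-\mu_t^a\tanh (A_t\Gamma)^a\},\qquad A_{t_1}^a=f_{t_1}^az^a. \tag{12}$$

**Lemma 5.** *If the run is good up to $t\ge t_1$, then $\theta_t$ satisfies the hypotheses of Lemma 4 with $L=L_t$, $f=f_t$ and $A=A_t$. For single-start estimators, $|b|_\infty\le2$.*

*Proof.* We use induction on $t$. At earlier times $r\ge t_1$, Lemma 4(a), (6) and (8) give
$$|\phi(v)-(v(\bar h^a)^T,h^a)|\le\{m(r+1)\}^{-10}\qquad(v\in\operatorname{supp}q_a). \tag{13}$$
The induction is used only for (13) and for positivity of the margin, so the constants below do not change with $t$.

*Step 1: the scalars.* The $f^a$ are nonnegative. Their sum $G$ is nondecreasing, because
$$G_{r+1}-G_r=\beta_r\sum_a\mu_r^a(1-\tanh f_r^a). \tag{14}$$
We use $e^{-2f}\le1-\tanh f\le2e^{-2f}$ for $f\ge0$. By (6), the error term in Lemma 1(d) is $o(L_t)$.

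For a single-start estimator, the increment of $e^{2f^a}$ lies between $2\beta_r\nu_r^a$ and $C\beta_r\nu_r^a$. Lemma 1(d) gives $1+cs_t\le e^{2f_t^a}\le1+Cs_t$, so $cL_t\le f_t^a\le CL_t$.

For the other two estimators, regularity means that $\mu_r^a>0$ implies $f_r^a>G_r/(2K)$. Thus (14) lies between $\beta_re^{-2G_r}$ and $2\beta_re^{-G_r/K}$. Summing the increments of $e^{2G}$ and $e^{G/K}$ gives $cL_t\le G_t\le CL_t$.

To bound $f_t^a$ below, let $t'$ be the last time in $[t_1,t]$ at which $f^a>\frac12\max_lf^l$, or let $t'=t_1$ if there is none. In either case $f_{t'}^a\ge cL_{t'}$, and $\mu_r^a=0$ for $t'<r<t$. Lemma 1(d) and $s_t-s_{t'}\ge L_t-L_{t'}$ now give
$$f_t^a\ge cL_{t'}-\beta_{t'}+\tfrac12\pi_a(s_t-s_{t'})-o(L_t)\ge c'L_t .$$

*Step 2: the matrix $A$.* Let $\tilde A$ solve (12) with $\Gamma$ replaced by $I$. The map $w\mapsto w-\beta\mu\tanh w$ is odd and increasing, and $|\bar v_i^a|\le\nu^a$. Hence $|\tilde A_i^a|\le f^a$ for every pixel, and $\tilde A_i^a=f^az_i^a$ for $i\notin F_a$.

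Let $d$ be $\rho$ times the largest absolute entry of $A$ up to time $t$. Then $(A\Gamma)_i^a=A_i^a+e$ with $|e|\le d$. If $A_i^a\le\tilde A_i^a+d$, monotonicity gives
$$A_i^a-\beta\mu\tanh(A_i^a+e)\le\tilde A_i^a+d-\beta\mu\tanh\tilde A_i^a .$$
So the inequality $A_i^a\le\tilde A_i^a+d$ is preserved by each step, and so is the corresponding lower bound. It follows that $d\le\rho(G_t+d)$, and therefore
$$\|A_t^a-f_t^az^a\|\le(2\rho+2\sqrt\delta)G_t=o(L_t).$$

*Step 3: the remainder.* Up to the errors (13), both $W$ and $AH^T/N$ follow the map
$$W\mapsto W+\alpha_r\sum_a\{\bar v_r^a-\mu_r^a\tanh(W\bar h^a)\}(\bar h^a)^T .$$
On each row its Jacobian is symmetric with spectrum in $[1-\beta_r,1]$, so the map is nonexpansive. Lemma 3(b) at time $t_1$ then gives $\|\Xi_t\|\le C\sigma\sqrt N=o(L_t/N)$.

*Step 4: the bias.* Up to (13), the change in $b$ since $t_1$ is $N^{-1}\sum_ah^a\sum_r\beta_r(\nu_r^a-\mu_r^a)$. Each inner sum is zero for a single-start estimator. In general it is at most $2G_t$ in absolute value, by (11) and (14). ∎

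**Proposition 2.** *With probability $1-o(1)$, the run is good up to every $t$.*

*Proof.* Suppose that it is good up to $t$. By Lemmas 3–5, (6) and (8), the relevant margins exceed $\log\{m(t+1)\}$ by a factor that tends to infinity with $n$.

Before $t_0$, Lemma 2 therefore controls sweeps from every state. From $t_0$ on, a data point receives the wrong code with probability at most $n\exp(-2\cdot\text{data margin})$. Otherwise all sweeps start at codes until the first change of state, and Lemma 2 applies again. Lemma 4(b) controls the third regularity condition.

At most $B\{m(t+1)\}^D$ sweeps need to be considered. A union bound shows that iteration $t$ is irregular with conditional probability at most $\{m(t+1)\}^{-2}$. Sum over $t$ and add the failure probability in Lemma 1. ∎

## B Proof of Theorems

### B.1 Theorem 1

Proposition 2 proves the first assertion. We work on its event. In this subsection $m$ and $n$ are fixed, and asymptotic notation refers to $t\to\infty$. Note that $L_t\sim(1-\gamma)\log t$.

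Put $U_t=A_t\Gamma$. We claim that, almost surely,
$$U_{t,i}^a/L_t\to\tfrac12z_i^a\mathbf 1\{i\notin F_a\}. \tag{15}$$
Fix $i$ and suppress it. After changing signs we may assume that every $z_i^a=1$. This changes only the signs of off-diagonal entries of $\Gamma$. Let $\chi^a=\mathbf 1\{i\notin F_a\}$ and $\kappa=\Gamma^{-1}\chi$. Since $\rho\le1/3$, we have $|\kappa-\chi|_\infty\le1/2$. Set
$$y_t=A_t-\kappa L_t/2,\qquad\text{so that}\qquad U_t=\chi L_t/2+\Gamma y_t .$$

Let $Q=\max_{t_1\le t\le T}|y_t|_\infty$. It suffices to show that $Q=o(\log T)$, so assume that $Q\to\infty$. Choose $a$, a sign and $t''\le T$ with $\pm y_{t''}^a=Q$. Let $t'$ be the last earlier time with $\pm y_{t'}^a\le2Q/3$. The increments of $y^a$ are at most 3 in absolute value, so $t'\to\infty$. Moreover,
$$\pm(\Gamma y_r)^a\ge Q/3\quad(t'<r<t''),\qquad\sum_{t'<r<t''}\pm(y_{r+1}^a-y_r^a)\ge Q/3-3. \tag{16}$$
We bound these increments in three cases, using
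$$\frac{\beta_r}{2(1+s_r)}\le L_{r+1}-L_r\le\frac{\beta_r}{1+s_r}.$$

*Constant pixel, positive sign.* Since $1-\tanh u\le2e^{-2u}$, each increment is at most $\beta_r(2e^{-2Q/3}-1/8)/(1+s_r)$. This is negative for large $Q$, contradicting (16).

*Constant pixel, negative sign.* We have $1-\tanh u\ge\min(1,e^{-2u})$. For large $Q$ and $t'$, this gives $1-\tanh U_r^a\ge1/\{\pi_a(1+s_r)\}$. Each signed increment is then at most
$$\beta_r(1-\nu_r^a/\pi_a)/(1+s_r).$$
These terms are independent, centered and $O(1/r)$. Their series converges almost surely, which again contradicts (16).

*Varying pixel.* The variables $\zeta_r=\pm\bar v_r^a-\nu_r^a$ are independent, identically distributed and nonpositive. They are negative with positive probability, because the pixel takes both values in cluster $a$. Given a positive integer $\lambda$, choose $\epsilon'>0$ with $\mathbb Ee^{\lambda(\zeta_r+\epsilon')}\le1$. For large $T$, each signed increment in (16) is at most
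$$\beta_r\{\zeta_r+1-\tanh(Q/3)+(1+s_r)^{-1}\}\le\beta_r(\zeta_r+\epsilon').$$
By Jensen's inequality, $\mathbb Ee^{\lambda\beta_r(\zeta_r+\epsilon')}\le1$. Apply the supermartingale maximal inequality from each starting time, and then the Borel–Cantelli lemma. Almost surely, for all large $t'$, every partial sum of $\beta_r(\zeta_r+\epsilon')$ starting at $t'+1$ is at most $(2/\lambda)\log t'$. Hence $Q\le9+(6/\lambda)\log T$. Since $\lambda$ is arbitrary, (15) follows.

Both $\Xi_t$ and $b$ are bounded, so (15) gives $\Phi(\bar h^a)=(m-r_a)L_t/2+o(L_t)$. By (1) and Lemma 4(b),
$$\log p_{\theta_t}(h^a)=-\tfrac12\big(r_a-\min_lr_l\big)L_t+o(L_t).$$
For $v\in\operatorname{supp}q_a$, write
$$\log p_{\theta_t}(v)=\log p_{\theta_t}(h^a)+\log p_{\theta_t}(v\mid h^a)-\log p_{\theta_t}(h^a\mid v).$$
The second term is $o(L_t)$ by (15), and the third tends to zero by Lemma 4(a). Averaging over $q$ proves (4).

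Finally, (15) shows that $\theta_t/\log t$ converges. The averaged iterate therefore differs from $\theta_t$ by $o(\log t)$. Since $\ell$ is Lipschitz, it has the same limit in (4). ∎

### B.2 Theorem 2

Proposition 2 gives $\tau=2$ in every call. Condition on an initialization satisfying Lemma 1(a) and (b), and define
$$\mathcal F(\theta)=\sum_a\pi_a\mathbb E_{q_a}\log p_\theta(v,h^a).$$
This function is concave, its Hessian has norm at most $M=2mN$, and $\mathcal F\le\ell$. Also $\mathcal F\le\ell^*$, because the codes are distinct and $p_\theta(v\mid h)$ is a product distribution.

*Step 1: a comparison point.* Fix $R\ge1$. For $i\in F_a$, let $u_i^a$ be $\operatorname{artanh}(\mathbb E_{q_a}v_i)$ clipped to $[-R,R]$. For $i\notin F_a$, let $u_i^a=f^az_i^a$, where $f^a>0$ solves
$$\sum_i\log\cosh u_i^a=2mR+\log\pi_a .$$
Then $R\le f^a\le4R$. Let $\vartheta$ have $b=0$ and $W=u\Gamma^{-1}H^T/N$, where $u$ has columns $u^a$. Thus $W\bar h^a=u^a$, and the probabilities of the codes are proportional to $\pi$.

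Lemma 4 applies with $L=R$, so the codes have total probability at least $1-\frac12e^{-2R}$. For each pixel, the relative entropy from $q_{a,i}$ to $p_\vartheta(v_i\mid h^a)$ is at most $\log(1+e^{-2R})$. Therefore
$$\ell^*-\mathcal F(\vartheta)\le(m+1)e^{-2R},\qquad|\vartheta|^2\le CmR^2/N. \tag{17}$$

*Step 2: an auxiliary process.* In a regular iteration $t\ge t_1$ of a good run, the update is $\alpha_t(g_t+e_t)$. Here $g_t$ is the batch average of $(v(\bar h^a)^T,h^a)-\psi(\tilde h)$, with $a$ the cluster of $v$, and $|e_t|\le\{m(t+1)\}^{-10}$ by (13).

Define $\tilde\theta_{t+1}=\tilde\theta_t+\alpha_t(g_t+e_t)$ for all $t\ge t_1$ as follows. Start at $\theta_{t_1}$ if the run is good up to $t_1$, and at zero otherwise. While the run is good up to $t$, use its samples $\tilde h$ and its error $e_t$. Afterwards use fresh exact samples from $p_{\tilde\theta_t}$ and set $e_t=0$.

Then $\tilde\theta_t=\theta_t$ for all $t\ge t_1$ on the event of Proposition 2. Without conditioning on that event,
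$$\mathbb E(g_t\mid\text{past})=\nabla\mathcal F(\tilde\theta_t),\qquad|g_t|\le2\sqrt M,\qquad|\tilde\theta_{t_1}|^2\le Cm/N .$$

*Step 3: convergence.* Put $\Delta_t=\ell^*-\mathcal F(\tilde\theta_t)\ge0$. Concavity and the crude bound $|\tilde\theta_t-\vartheta|\le CRm(t+1)$ give
$$\mathbb E|\tilde\theta_{t+1}-\vartheta|^2\le\mathbb E|\tilde\theta_t-\vartheta|^2-2\alpha_t\mathbb E\{\mathcal F(\vartheta)-\mathcal F(\tilde\theta_t)\}+CM\alpha_t^2+\frac{CR\alpha_t}{\{m(t+1)\}^9}.$$
Sum over $t_1\le t<T$, and use (17) with $R=1+L_T$. Since $\gamma>1/2$,
$$\sum_{t=t_1}^{T-1}\beta_t\,\mathbb E\Delta_t\le Cm(1+L_T)^2. \tag{18}$$

The Hessian bound and $M\alpha\le2$ also give
$$\mathbb E(\Delta_{t+1}\mid\text{past})\le\Delta_t+C(t+1)^{-2\gamma}.$$
Hence $V_t=\Delta_t+C\sum_{r\ge t}(r+1)^{-2\gamma}$ is a nonnegative supermartingale. If $s_T\ge1$, then $T\ge2t_1$ and $\sum_{T/2\le t<T}\beta_t\ge cs_T$. Averaging $\mathbb EV_T\le\mathbb EV_t$ over these times and using (18) gives
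$$\mathbb EV_T\le C\{mL_T^2/s_T+T^{1-2\gamma}\}.$$

The right side tends to zero, so $V_t\to0$ almost surely. The maximal inequality also gives $\sup_{t\ge T}\Delta_t\le\mathbb EV_T/\varepsilon$ with probability at least $1-\varepsilon$. On the event of Proposition 2 we have $\ell(\theta_t)\ge\ell^*-\Delta_t$ for all $t\ge t_1$, which proves both conclusions about $\ell$. ∎
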